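\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\title{A Short Proof of Lin's Theorem on 2-Agent Deterministic Translation-Invariant Strategyproof Mechanisms in $L_p$ Space ($1<p<\infty$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Lin's theorem on placing one facility for two agents in finite-dimensional $L_p$ space ($1<p<\infty$). It states that a deterministic, unanimous, translation-invariant strategyproof mechanism is scalable and continuous, and that its output solves two explicit equations.

We give a shorter, self-contained proof. Scalability is proved first, along Lin's lines. Each equation is then the first-order condition for one family of misreports. Continuity follows from one inequality, with no need to show that the attainable outputs form a closed or convex set.

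For $p=2$ we give a second derivation, which uses neither scalability nor derivatives: we square the incentive inequalities of the two agents and add them. This leads to short proofs of Lin's descriptions of the rotation-invariant mechanisms of the class, in Euclidean dimension at least two, and of the anonymous ones, in the Euclidean plane. Finally, for every $1<p<\infty$, the two equations and two matching inequalities characterize strategyproofness among deterministic translation-invariant two-agent mechanisms.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In single facility location, each agent reports a point, a mechanism chooses a point from the reports, and each agent pays her distance to it. The mechanism is strategyproof if lying never brings the facility closer to the liar. On the line, such rules have been understood in terms of generalized medians since the work of Moulin \cite{Moulin1980}. Less is known in higher dimensions when all agents measure distance by one fixed norm.

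Lin \cite{Lin2020} studies deterministic, unanimous, translation-invariant strategyproof mechanisms in $\mathbb R^m$ with the $L_p$ norm, $1<p<\infty$. The main result has three parts (Theorems~3 and~4 and Proposition~1 there). Every such mechanism is scalable, for any number of agents. For two agents, the output solves two equations, which for $p=2$ say that it sees the two reports at a right angle. For two agents, the mechanism is also continuous. From the Euclidean case, Lin goes on to determine the rotation-invariant two-agent mechanisms for $m\ge2$ and the anonymous ones for $m=2$. The simplest earlier proofs that we know are in the revised arXiv version of \cite{Lin2020}, and all our comparisons and statement numbers refer to that version.

\paragraph{Our Contributions.}
We prove all three parts, for every $m\ge1$ and $1<p<\infty$, in Section~\ref{sec:lp}. Two arguments of the earlier proof become unnecessary. First, Lin reaches the equations by translating the profile along a path, moving one agent back, and examining the midpoint of the path. We prove scalability before the equations, and then it is enough to let one agent rescale her report. Second, Lin proves continuity by identifying the attainable set with an intersection of half-spaces, deducing that nearest points are unique, and extracting subsequences. We replace these three steps by the single inequality \eqref{eq:monotone}.

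In Euclidean space the saving is larger, and it comes from a different idea. Adding the squared incentive inequalities gives a relation \eqref{eq:three} among three profiles. One substitution in it gives the right-angle condition, for which Lin uses a segment lemma and separate lemmas on collinear, acute, and obtuse configurations. A second substitution gives everything else needed for the two symmetry theorems. Our proofs of those theorems use no segment lemma, no scalability, no self-duality, and no classification of planar cones.

We also shorten the proof that on the line the output is always a report, and we show that the conditions obtained in our two-agent proof are sufficient for strategyproofness. Lin's median counterexample and maximum-cost bound are independent of these results, and we do not treat them.

Several ingredients come from \cite{Lin2020}. Our Lemma~\ref{lem:shrink} is Lin's segment lemma with the output placed at the origin, and we pass from it to scalability as Lin does. The maps $g,h,J$ and the one-sided derivative in Theorem~\ref{thm:main}(b) occur inside Lin's continuity proof. The description of the anonymous mechanisms as coordinatewise maxima is also Lin's. We prove all of this again, so that no proof below relies on a cited result.

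\paragraph{Additional Related Work.}
In the Euclidean plane, Kim and Roush \cite{KimRoush1984} show that continuous anonymous strategyproof rules are generalized coordinatewise medians, and Peters et al.\ \cite{Peters1993} show that a strategyproof rule is continuous exactly when its range is convex. Jia \cite{Jia2026} extends the latter equivalence to all Euclidean dimensions. These theorems allow many agents and do not assume translation invariance, but they need much longer arguments and concern only $p=2$. Jia compares two scalar functions obtained from the agents' incentive inequalities, and Chen and Wang \cite{ChenWang2026} use such envelopes for linear preferences. Our Euclidean argument is in the same spirit, though it needs no differentiability. Lin's equations express mutual Birkhoff--James orthogonality, a notion that Gershkov et al.\ \cite{Gershkov2020} connect with strategyproof medians.

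The geometry behind the problem is Moreau's decomposition along two polar cones \cite{Moreau1962}. Soltan \cite{Soltan2019} proves a converse: if the projections onto two closed convex subsets of a Hilbert space sum to the identity, then the sets are polar cones. N\'emeth and N\'emeth \cite{Nemeth2026} prove a converse for generalized projections onto closed convex sets. Both results assume convexity, which is not given for the attainable set of a mechanism.

\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Model.}
Throughout, $m\ge1$, $1<p<\infty$, and $\|z\|=(\sum_{j=1}^m|z_j|^p)^{1/p}$. A dot denotes the standard inner product, and \emph{Euclidean} means $p=2$. A mechanism for $n\ge2$ agents assigns a point $f(\bm A)\in\mathbb R^m$ to each profile $\bm A=(A_1,\ldots,A_n)\in(\mathbb R^m)^n$. Thus all mechanisms in this paper are deterministic. Translations and linear maps act on a profile report by report. The profile $(A_i',\bm A_{-i})$ has $A_i'$ in place of $A_i$.

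\begin{definition}[Strategyproofness]
We call $f$ strategyproof when $\|A_i-f(\bm A)\|\le\|A_i-f(A_i',\bm A_{-i})\|$ holds for all $\bm A$, $i$, and $A_i'$.
\end{definition}

\begin{definition}[Unanimity, Dictatorship, and Anonymity]
We call $f$ unanimous when $f(C,\ldots,C)=C$ for all $C$, dictatorial when it always returns the report of one and the same agent, and anonymous when reordering the reports never changes the output.
\end{definition}

\begin{definition}[Invariance Properties]
We call $f$ translation-invariant when $f(\bm A+C)=f(\bm A)+C$ for all $\bm A$ and $C$, and scalable when $f(t\bm A)=tf(\bm A)$ for all $\bm A$ and $t>0$. In Euclidean space with $m\ge2$, we call $f$ rotation-invariant when $f(Q\bm A)=Qf(\bm A)$ for all $\bm A$ and $Q\in SO(m)$.
\end{definition}

\paragraph{Derivative of the Norm.}
Let $\varphi(t)=t|t|^{p-2}$, with $\varphi(0)=0$, and put $J(z)=(\varphi(z_1),\ldots,\varphi(z_m))$. The function $\varphi$ is continuous and strictly increasing, and it is the derivative of $|t|^p/p$. Hence $r\mapsto\|z+rw\|^p$ has derivative $p\,J(z+rw)\cdot w$, and it is strictly convex when $w\ne0$.

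\paragraph{Two-Agent Notation.}
For a translation-invariant two-agent mechanism, put $g(x)=f(0,x)$ and $h(x)=x-g(x)$. If the reports are $A,B$ and $x=B-A$, then
\[
f(A,B)=A+g(x)=B-h(x).
\]
By misreporting, either agent can turn $x$ into an arbitrary vector $y$. The output becomes $A+g(y)$ if the second agent does so, and $B-h(y)$ if the first does. Strategyproofness therefore says exactly that
\begin{equation}\label{eq:sp}
\|h(x)\|\le\|x-g(y)\|,\qquad \|g(x)\|\le\|x-h(y)\|\qquad\text{for all }x,y\in\mathbb R^m.
\end{equation}
Note that $g$ and $h$ play symmetric roles.

\section{Necessary Conditions and Regularity}\label{sec:necessary}

We treat Euclidean space first and general $p$ second. The two arguments are independent. Section~\ref{sec:lp} is the whole proof of the main theorem, and Section~\ref{sec:euclid} is all that the symmetry theorems require.

\subsection{The Euclidean Condition from One Inequality}\label{sec:euclid}

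\begin{theorem}\label{thm:euclid}
Let $f$ be a unanimous translation-invariant strategyproof mechanism for two agents in Euclidean space. Then, for all $x,y$,
\[
g(x)\cdot h(x)=0\qquad\text{and}\qquad g(x)\cdot h(y)\le0.
\]
In particular, $W=f(A,B)$ satisfies $(W-A)\cdot(W-B)=0$.
\end{theorem}

\begin{proof}
Put $q(z)=g(z)\cdot h(z)$. For any $x,y,z$, squaring and adding the inequalities \eqref{eq:sp} at $z$ gives
\[
\|h(z)\|^2+\|g(z)\|^2\le\|z-g(x)\|^2+\|z-h(y)\|^2.
\]
The left side equals $\|z\|^2-2q(z)$. The right side equals $\|z\|^2+\|z-g(x)-h(y)\|^2-2\,g(x)\cdot h(y)$. Therefore
\begin{equation}\label{eq:three}
g(x)\cdot h(y)-q(z)\le\tfrac12\|z-g(x)-h(y)\|^2.
\end{equation}
Taking $y=x$, and then exchanging $x$ and $z$, gives $|q(x)-q(z)|\le\frac12\|x-z\|^2$. Cut the segment from $0$ to $x$ into $k$ equal pieces to get $|q(x)-q(0)|\le\|x\|^2/(2k)$ for every $k$. So $q(x)=q(0)$, which is zero by unanimity. Now take $z=g(x)+h(y)$ in \eqref{eq:three} to get $g(x)\cdot h(y)\le0$.
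\end{proof}

The subdivision step is a familiar exercise \cite[Chapter~5, Exercise~1]{Rudin1976}.

\subsection{Scalability, Equations, and Continuity in $L_p$ Space}\label{sec:lp}

\begin{lemma}\label{lem:shrink}
Let $1<p<\infty$, and let $f$ be a strategyproof mechanism with $f(\bm A)=0$. Then $f(t_1A_1,\ldots,t_nA_n)=0$ for all $t_1,\ldots,t_n\in(0,1)$.
\end{lemma}

\begin{proof}
It suffices to shrink one report at a time. Let $0<t<1$, $W=f(tA_i,\bm A_{-i})$, and $G(r)=\|A_i-rW\|^p$. Strategyproofness gives $\|tA_i-W\|\le\|tA_i\|$ and $\|A_i\|\le\|A_i-W\|$, that is, $G(1/t)\le G(0)\le G(1)$. Since $0<1<1/t$, the function $G$ is not strictly convex, so $W=0$.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $f$ be a translation-invariant strategyproof mechanism for $n\ge2$ agents in $L_p$ space, where $1<p<\infty$.
\begin{enumerate}
\item[(a)] The mechanism is scalable.
\item[(b)] If $n=2$, then for all $x,y$,
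\begin{align}
J(h(x))\cdot g(x)&=0, & J(g(x))\cdot h(x)&=0,\label{eq:equations}\\
J(h(x))\cdot g(y)&\le0, & J(g(x))\cdot h(y)&\le0.\label{eq:signs}
\end{align}
\item[(c)] If $n=2$, the mechanism is continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $W=f(\bm A)$ and $0<t<1$. Since $f(\bm A-W)=0$, Lemma~\ref{lem:shrink} gives $f(t\bm A-tW)=0$, that is, $f(t\bm A)=tW$. For $t>1$, scale the profile $t\bm A$ by $1/t$.

(b) By (a), both $g$ and $h$ commute with positive scalars, so by symmetry we need only prove the left-hand statements. Put $v=h(x)$. The second inequality in \eqref{eq:sp} gives $\|g(v)\|\le\|v-h(x)\|=0$, so $h(v)=v$. The first, applied to the pairs $(x,rx)$ and $(v,ry)$, gives
\[
\|x-g(x)\|^p\le\|x-rg(x)\|^p,\qquad \|v\|^p\le\|v-rg(y)\|^p\qquad\text{for all }r>0.
\]
Differentiating the former at its minimum $r=1$ yields $J(v)\cdot g(x)=0$. Differentiating the latter at $r=0$ yields $J(v)\cdot g(y)\le0$.

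(c) Put $v=h(x)$ and $w=h(y)$. Expanding and using (b) shows that $(J(v)-J(w))\cdot(g(x)-g(y))\ge0$. As $g(x)-g(y)=(x-y)-(v-w)$, this reads
\begin{equation}\label{eq:monotone}
\sum_{j=1}^m\big(\varphi(v_j)-\varphi(w_j)\big)(v_j-w_j)\le\big(J(v)-J(w)\big)\cdot(x-y).
\end{equation}
Fix $x$ and let $y\to x$. The right side tends to zero, because $\|w\|\le\|y-g(x)\|$ stays bounded. The $j$th term on the left vanishes at $w_j=v_j$ and increases strictly as $w_j$ moves away from $v_j$ in either direction. Hence $w\to v$. Thus $h$ is continuous, and so is $f(A,B)=B-h(B-A)$.
\end{proof}

For reports $-a,a$ with output $b$, we have $g(2a)=a+b$ and $h(2a)=a-b$. So \eqref{eq:equations} is Lin's pair of equations,
\[
\sum_{j=1}^m(a_j+b_j)(a_j-b_j)|a_j-b_j|^{p-2}=0,\qquad
\sum_{j=1}^m(a_j-b_j)(a_j+b_j)|a_j+b_j|^{p-2}=0.
\]
Unanimity was not assumed, and it follows from (a): we get $f(0,\ldots,0)=2f(0,\ldots,0)$, so this output is zero, and translation invariance does the rest. The calculation in (c) adapts the standard proof that a Euclidean projection onto a closed convex set is nonexpansive.

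\subsection{Mechanisms on the Line}

Lemma~\ref{lem:shrink} also gives Theorem~1 of \cite{Lin2020}.

\begin{proposition}
For $m=1$ and any $n\ge2$, the output of a translation-invariant strategyproof mechanism is always one of the reports.
\end{proposition}

\begin{proof}
Otherwise, after a translation, $f(\bm A)=0$ and every $A_i$ is nonzero. For all small $\epsilon>0$, each $A_i/2+\epsilon$ lies strictly between $0$ and $A_i$. Lemma~\ref{lem:shrink} then gives $0=f(\bm A/2+\epsilon)=f(\bm A/2)+\epsilon$ for all these $\epsilon$, which is impossible.
\end{proof}

\section{Characterizations under Symmetry}\label{sec:symmetry}

We now derive Theorems~5 and~6 of \cite{Lin2020} from Theorem~\ref{thm:euclid} alone.

\subsection{Rotation Invariance}

\begin{theorem}\label{thm:rotation}
In Euclidean space with $m\ge2$, the rotation-invariant unanimous translation-invariant strategyproof mechanisms for two agents are exactly the two dictatorships.
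\end{theorem}

\begin{proof}
Dictatorships have all these properties. Conversely, suppose that $g(x)\ne0$ and $h(y)\ne0$ for some $x,y$. Since $m\ge2$, some rotation $Q$ takes $g(x)$ to a positive multiple of $h(y)$. Then $g(Qx)\cdot h(y)=Qg(x)\cdot h(y)>0$, contrary to Theorem~\ref{thm:euclid}. So $g\equiv0$ or $h\equiv0$, and one of the agents is a dictator.
\end{proof}

\subsection{Anonymity}

We restate Lin's three planar families. Let $A=(x_A,y_A)$ and $B=(x_B,y_B)$. Each mechanism returns $A$ when $A=B$.

\begin{mechanism}[C1]
For each standard coordinate, fix one of the operations $\min$ and $\max$, and apply it to the two reported values.
\end{mechanism}

\begin{mechanism}[C2]
Fix $u\ne0$. Label the reports so that $x_A\le x_B$, and let $R=\frac{y_B-y_A}{x_B-x_A}$, read as $\pm\infty$ according to the sign of $y_B-y_A$ when $x_A=x_B$. Return $B$ if $R/u>1$, and $A$ if $uR<-1$. Otherwise return the point where the line of slope $u$ through $A$ meets the line of slope $-1/u$ through $B$.
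\end{mechanism}

\begin{mechanism}[C3]
Apply C2 with the roles of the two coordinates exchanged.
\end{mechanism}

\begin{theorem}\label{thm:anonymous}
A two-agent mechanism in the Euclidean plane is unanimous, translation-invariant, anonymous, and strategyproof if and only if there is an orthonormal basis $e_1,e_2$ such that
\begin{equation}\label{eq:max}
f(A,B)=\max\{e_1\cdot A,\,e_1\cdot B\}\,e_1+\max\{e_2\cdot A,\,e_2\cdot B\}\,e_2
\end{equation}
for all $A,B$. These are exactly the mechanisms of the families C1, C2, and C3.
\end{theorem}

\begin{proof}
\textbf{Step 1: Sufficiency.}
The rule \eqref{eq:max} is plainly unanimous, translation-invariant, and anonymous. In the basis $e_1,e_2$, the vector $g(x)$ is the point of the nonnegative quadrant nearest to $x$, and $h(x)$ is the point of the nonpositive quadrant nearest to $x$. This gives \eqref{eq:sp}.

\textbf{Step 2: Necessity.}
Anonymity gives $g(x)=f(x,0)=x+g(-x)$, so $h(x)=-g(-x)$. Theorem~\ref{thm:euclid} now says that any two values of $g$ have a nonnegative inner product, and that
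\begin{equation}\label{eq:split}
x=g(x)-g(-x),\qquad g(x)\cdot g(-x)=0.
\end{equation}
The map $g$ takes two nonzero orthogonal values. Indeed, if $g(x)$ and $g(-x)$ are both nonzero for some $x$, they will do. If not, \eqref{eq:split} shows that $x$ or $-x$ is a value of $g$ for every $x$, and we apply this to $(1,0)$ and $(0,1)$.

Normalize these two values to get a basis $e_1,e_2$. In this basis every value of $g$ has nonnegative coordinates. Since $g(x)$ and $g(-x)$ are orthogonal, in each coordinate one of them vanishes. Their difference is $x$, so $e_j\cdot g(x)=\max\{e_j\cdot x,0\}$ for $j=1,2$. Substituting into $f(A,B)=A+g(B-A)$ gives \eqref{eq:max}.

\textbf{Step 3: Match the families.}
Bases along the coordinate axes give exactly C1. In any other orthonormal basis, the two vectors have no zero entries and have opposite signs in exactly one coordinate. The bases for which this is the first coordinate are, up to order, the normalizations of $(1,u)$ and $(-1,1/u)$ with $u\ne0$. For these, with $A\ne B$ labeled as in C2, the numbers $e_1\cdot(B-A)$ and $e_2\cdot(B-A)$ have the signs of $1+uR$ and $R/u-1$. If $R/u>1$, both are positive and \eqref{eq:max} returns $B$. If $uR<-1$, both are negative and it returns $A$. Otherwise it returns the point $W$ with $e_1\cdot W=e_1\cdot B$ and $e_2\cdot W=e_2\cdot A$, and these are the two lines in C2. So these bases give exactly C2. Exchanging the coordinates shows that the remaining bases give exactly C3.
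\end{proof}

\section{From Necessary to Sufficient Conditions}\label{sec:sufficient}

Lin asks what must be added to the equations \eqref{eq:equations} to make them sufficient. Something must be added. In the Euclidean plane, identified with $\mathbb C$, the map $g(x)=\frac{1+i}{2}x$ satisfies the equations, but it is not strategyproof by Theorem~\ref{thm:rotation} (compare \cite[Appendix~D]{Barak2026}). The inequalities \eqref{eq:signs} are enough.

\begin{proposition}\label{prop:sufficient}
For $1<p<\infty$, a translation-invariant two-agent mechanism in $L_p$ space is strategyproof if and only if it satisfies \eqref{eq:equations} and \eqref{eq:signs} for all $x,y$.
\end{proposition}

\begin{proof}
Necessity is Theorem~\ref{thm:main}(b). Conversely, the conditions show that the convex function $r\mapsto\|h(x)+r(g(x)-g(y))\|^p$ has a nonnegative derivative at $0$. Its value $\|x-g(y)\|^p$ at $1$ is therefore at least its value $\|h(x)\|^p$ at $0$. Exchanging $g$ and $h$ gives the other half of \eqref{eq:sp}.
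\end{proof}

\section{Conclusion}\label{sec:conclusion}

For deterministic translation-invariant two-agent mechanisms and $1<p<\infty$, strategyproofness amounts to the conditions \eqref{eq:equations} and \eqref{eq:signs}. They follow from scalability by two differentiations, and for unanimous Euclidean mechanisms they also follow from the single inequality \eqref{eq:three}. Continuity and both Euclidean symmetry theorems can be read off from them without studying the shape of the attainable set. Proposition~\ref{prop:sufficient} is a criterion and does not list the mechanisms. We leave open the problem of finding all solutions explicitly when $p\ne2$.

\end{document}
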